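# Containment at every ε: Differentially private contact tracing with lifetime guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Contact tracing can reveal who has been infected, and differential privacy (DP) has been proposed as a remedy. So far the evidence comes from simulations, the privacy budget is counted per message, and the benefit disappears for small $\varepsilon$. We prove that no level of privacy rules out containment. For every $\varepsilon>0$ we give a protocol whose entire output, to all users over all days, is $\varepsilon$-DP. It contains an SEIR epidemic on every static bounded-degree network where testing everyone daily would do so, and on changing networks under an explicit condition. As the false-alarm rate $q$ tends to zero, an imported case causes $O(\log(1/q)/\varepsilon)$ infections in expectation, which is optimal. In contrast, protocols in which every sender adds their own noise do have a critical privacy level. For a disease with one-day stages and $d$ contacts per user, we locate it at $\varepsilon=(1+o(1))\log d$.

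## 1 Introduction

A tracing app that asks a user to take a test tells that user something about their contacts. Romijnders et al. (2024a) turned this observation into an attack and defended against it with DP. Their DNA algorithm (Romijnders et al., 2024b) lowers the simulated peak of an epidemic at $\varepsilon=1$ per message.

That work leaves two problems. First, a budget per message does not stop several attackers who meet one victim repeatedly, and the authors list this composition problem as open. Second, every method in their comparison fails at $\varepsilon=0.1$. Both problems lead to one question:

> If each person has a single budget $\varepsilon$ for the whole epidemic, against all other users together, how small can $\varepsilon$ be before containment becomes impossible?

There is reason to expect a positive limit. One report can raise the probability of an alert by a factor of only $e^\varepsilon$. A chain of $m$ reports can raise it by $e^{\varepsilon m}$, but with $d$ contacts per user there are about $d^m$ chains to tell apart. This suggests that tracing needs $\varepsilon\gtrsim\log d$.

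We show that this limit is real when senders add their own noise, and that it disappears when nearby reports are pooled first. A narrow outbreak dies out by itself. A surviving outbreak is therefore bushy, and it lies close to a skeleton that is much smaller than its number of cases. The protocol only has to locate the skeleton, and all the cases contribute evidence for it.

Our contributions are as follows:

- We prove containment at every $\varepsilon>0$ and every false-alarm rate $q>0$, whenever mass testing works (Theorem 1). Privacy holds against any coalition and any number of repeated contacts. No constant depends on the population size or the time horizon.
- We show that the resulting outbreak size, $\log(1/q)/\varepsilon$ per imported case, is optimal up to a constant factor as $q\to0$ (Theorem 2).
- We prove that locally private protocols, however interactive, fail below a positive privacy level on tree-like networks. We determine this level asymptotically for one-day disease stages (Theorems 3 and 4).

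## 2 Related work

The results draw on three areas: privacy in epidemiology, private threshold queries, and inference for spreading processes.

Statistical contact tracing ranks users by an inferred risk (Baker et al., 2021). Romijnders et al. (2024a;b), the closest work to ours, make the risk score private per message and evaluate it in simulators. Kearns et al. (2015) search a network privately but do not protect the people being searched for. Other studies protect the network itself, for seeding (Liu et al., 2023) or for epidemic simulation (Hod et al., 2026). We know of no earlier theorem that bounds an epidemic controlled by differentially private alerts.

Our privacy mechanism is adapted from earlier work. Kaplan et al. (2021) and Cohen and Lyu (2023) charge a user only for the threshold queries that the user helps to trigger. Ghazi et al. (2024) obtain pure DP for such queries from one-sided noise and subsampling. The counters in Algorithm 1 are a version of their threshold monitor, and Lemma 1 follows their argument. The new parts are the alert rule, the skeleton lemma, and the analysis of the feedback between alerts and infections.

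Without privacy, Meister and Kleinberg (2022) analyze tracing on a tree, and Sridhar and Poor (2021) locate a cascade from noisy signals. Hoffmann and Caramanis (2018) show that noisy observations can make an epidemic much harder to cure. There the noise is given, whereas our lower bound lets the protocol design it adaptively. We use the second-moment method as in Arias-Castro et al. (2008), and a spine in the sense of Lyons et al. (1995). Our bound on false alarms uses the standard counting of connected sets from percolation theory (Grimmett, 1999).

## 3 Method

This section defines the epidemic and the privacy guarantee, and states the main theorem. Notation and constants are collected in Appendix A.1.

### 3.1 Statistical model

There are $n$ users. The contacts on day $t$ form a graph $G_t$ of maximum degree at most $d$. The graphs are arbitrary, fixed in advance, and made public one day at a time. The network is *static* if they are all equal.

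Each user is Susceptible, Exposed, Infectious or Removed ($S,E,I,R$), and everyone starts in $S$. Day $t=1,2,\dots$ has four steps.

1. The protocol *alerts* a set $A_t$ of users, who take a test. An alerted user in $I$ is detected and moves to $R$ with probability $\rho$.
2. Each remaining user in $I$ infects each susceptible contact with probability $p_1$, and then moves to $R$ with probability $h$. After that, each user who began the day in $E$ moves to $I$ with probability $g$.
3. Any set of susceptible users may be infected from outside. These *imports* may depend on the past. Everyone infected today begins the next day in $E$.
4. A user who left $I$ today *reports* this with probability $s$.

All coin flips are independent, with $p_1,\rho\in(0,1)$ and $g,h,s\in(0,1]$. Independent imports at rate $p_0$ give the disease model of Romijnders et al. (2024b). We write $\mathrm{Inf}_T$, $\mathrm{Imp}_T$, $\mathrm{Rep}_T$ and $\mathrm{Tests}_T$ for the numbers of infections, imports, reports and alerts through day $T$. The epidemic is *contained* if the expected number of infections per import is bounded independently of $n$ and $T$.

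**Assumption 1 (mass testing works).** One of the following holds.

(i) $R_{\rm all}:=\dfrac{d\,p_1(1-\rho)}{1-(1-\rho)(1-h)}<1$. In this case put $\chi=1/(1-R_{\rm all})$.

(ii) The network is static, and if everyone is alerted every day, any single import leads to at most $\chi$ infections in expectation.

On static networks, (ii) is necessary for containment by any protocol, private or not (Appendix A.2).

### 3.2 Differential privacy

The *record* $o_v$ of user $v$ lists their state at the end of every day and the day of their report. It is *blank* as long as they have not been infected. A protocol reads the records day by day and produces a discrete *transcript* $\omega$ of all released messages and alerts. The set $A_t$ depends only on records through day $t-1$. Our protocols read only the report days, while our lower bounds allow access to the full records.

A protocol is $\varepsilon$-DP (Dwork and Roth, 2014) if, for every horizon, every transcript $\omega$, and all inputs $o,o'$ that differ in one user's record,

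$$P(\omega\mid o)\le e^\varepsilon P(\omega\mid o'). \tag{1}$$

Since (1) holds for each transcript, it remains true when other users choose their records in response to earlier output. The protocol has *false-alarm rate* $q$ if $P(v\in A_t)\le q$ for all $v,t$ when all records are blank.

We distinguish three ways of handling raw records.

**Local protocols:** Users post messages on a public board, in any finite number of rounds per day. A message depends on the board, the sender's own randomness and the sender's own record. Alerts are computed from the board. This is the local model (Kasiviswanathan et al., 2011), and it corresponds to noising each message at its sender.

**$\nu$-hop protocols:** On a static network, a message may also depend on the raw records within distance $\nu$ of its sender. A noisy count of positive contacts has $\nu=1$. Local protocols have $\nu=0$.

**Pooled protocols:** Computation on nearby records may share secret state, and only its output is released. Romijnders et al. (2024a) make a trust assumption of this kind.

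**Theorem 1.** *Under Assumption 1, for every $\varepsilon\in(0,1]$ and $q\in(0,1)$, the pooled protocol in Algorithm 1 has the following properties for all $n$ and $T$.*

*(a) It is $\varepsilon$-DP.*

*(b) It has false-alarm rate $q$. For any reports, even false or adaptively chosen ones,*
$$\mathbb E\,\mathrm{Tests}_T\le qnT+C_\varepsilon\,\mathbb E\,\mathrm{Rep}_T .$$

*(c) It contains the epidemic:*
$$\mathbb E\,\mathrm{Inf}_T\le\Big(\frac{C\log(1/q)}{\varepsilon}+C_\varepsilon\Big)\,\mathbb E\,\mathrm{Imp}_T .$$

*Here $C$ depends only on $d,p_1,g,h,s,\chi$, and $C_\varepsilon$ depends on these and on $\varepsilon$.*

*Proof sketch:* A lineage that stays narrow for $r$ days survives with probability exponentially small in $r$. For large $r$, an infection tree of size $N$ therefore lies within distance $2r$ of a connected set of size much less than $\varepsilon N$. The tree supplies order $\varepsilon N$ sampled reports, so it stands out against noise even after a union bound over all connected sets of that size. After an initial phase, all but a small fraction of infected user-days are alerted, and Assumption 1 takes over. Lemma 1 proves (a). Appendices A.3 and A.4 prove (c) and (b). $\square$

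For imports at rate $p_0\le 1/2$, take $q=p_0$. At any fixed $\varepsilon$, the expected fractions of the population infected and tested per day are then both $O(p_0\log(1/p_0))$, on average over any horizon.

## 4 Cluster tracing

A *point* is a pair $x=(v,t)$ of a user and a day, and we write $t(x)=t$. Join $(u,t)$ to $(v,t+1)$ when $u=v$ or $uv\in G_t$. Let $H_t$ be the resulting undirected graph on days up to $t$. The integers $r,k,\Lambda,\ell_0,\ell_1$ below are fixed in Appendix A.1. Only $\ell_1$ depends on $q$, so raw data are pooled over a radius that does not depend on $q$, $n$ or $T$.

---

**Algorithm 1** Private cluster tracing

**Require:** $\varepsilon$, $q$, and the sampling probability $\pi=\tanh(\varepsilon/2)$.

*At the end of day $t$:*

1. For each report by a user $v$, secretly place a live *token* at $(v,t)$ with probability $\pi$.
2. For each point $y$ of day $t$, in a fixed public order, run a *counter*:
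   - Let $n_y$ be the number of live tokens within distance $4r$ of $y$ in $H_t$.
   - Draw secret noise $\xi_y$ with $P(\xi_y=j)=2^{-j-1}$ for $j\ge0$.
   - If $n_y+\xi_y<k$, release the weight $W(y)=0$.
   - Otherwise release $W(y)=n_y+\xi_y$. These $n_y$ tokens are now *spent* and are no longer live.

*At the start of day $t$:*

3. An *$\ell$-witness* for $x=(v,t)$ is a connected set $\Gamma\ni x$ in $H_t$ with $|\Gamma|\le\ell$, such that the weights released so far within distance $6r$ of $\Gamma$ sum to at least $\Lambda\ell$.
4. Alert $v$ if $x$ has an $\ell$-witness for **every** integer $\ell\in[\ell_0,\ell_1]$.

---

The largest scale keeps false alarms rare. The smaller scales keep a large outbreak from triggering tests far away from itself. For fixed $\varepsilon$ and model parameters, step 4 examines a number of sets that is polynomial in $1/q$.

**Lemma 1.** *Algorithm 1 is $\varepsilon$-DP.*

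*Proof:* Alerts are a function of the weights. Fix a user $u$ and condition on the tokens of all other users. Let $P_0$ be the law of the weights when $u$ has no token, and $P_t$ the law when $u$ has a token at $(u,t)$.

Fix a sequence of weights. It determines when any given token is spent. The token of $u$ adds one to $n_y$ at the counters that see it live, and changes no other count. At most one of these counters releases a positive weight. For the others, $P(n_y+1+\xi_y<k)\le P(n_y+\xi_y<k)$. For that one, $P(n_y+1+\xi_y=w)\le2P(n_y+\xi_y=w)$. Hence $P_t\le2P_0$.

Whatever $u$ reports, the law of the weights is either $P_0$ or $(1-\pi)P_0+\pi P_t$. It therefore lies between $(1-\pi)P_0$ and $(1+\pi)P_0$. Since $(1+\pi)/(1-\pi)=e^\varepsilon$, averaging over the other tokens gives (1). $\square$

## 5 Optimality results

We first show that no private protocol can stop outbreaks much earlier than Algorithm 1 does.

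**Theorem 2.** *Fix a network and a single import, and let $\mathrm{Inf}^\circ$ be the final size without tests. For every $\varepsilon$-DP protocol with false-alarm rate $q$ and every integer $m\ge2$,*
$$P(\mathrm{Inf}_\infty\ge m)\ \ge\ P(\mathrm{Inf}^\circ\ge m)-q\,e^{\varepsilon m}\,m/h .$$

*Proof:* Run the epidemic without tests through the day $t^*$ on which the $m$-th infection occurs, or until it dies out. Let $\mathcal P$ be the set of infectious points of this run. They belong to fewer than $m$ users, and each is its user's last with conditional probability $h$. So $\mathbb E|\mathcal P|\le m/h$.

Now fix the disease coins, and feed the protocol the records of this run before day $t^*$. Fewer than $m$ records are not blank. By (1), some point of $\mathcal P$ is alerted with probability at most $qe^{\varepsilon m}|\mathcal P|$. If none is alerted, the controlled run coincides with the untested run through $t^*$. $\square$

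Take $m=\lfloor\log(1/q)/(2\varepsilon)\rfloor$, so that the error term vanishes as $q\to0$. On networks where untested outbreaks reach size $m$ with probability bounded below, the leading term in Theorem 1(c) is thus optimal in both $q$ and $\varepsilon$.

Next we show that local and $\nu$-hop protocols have a critical privacy level. On a static $d$-regular network, put

$$b=d-1,\qquad \bar p=\frac{p_1}{1-(1-h)(1-p_1)},\qquad R_0=b\bar p,\qquad \mu=\frac{R_0^2}{b},\qquad \Delta=\frac1g+\frac1h .$$

Here $\bar p$ is the probability that an untested user ever transmits to a given contact.

**Theorem 3.** *Suppose $1<R_0<\sqrt{d-1}$. There are $\varepsilon_0,q_0>0$, depending only on $d,p_1,g,h,\rho$, with the following property. Take a static $d$-regular network of girth greater than $4T+2\nu+1$, with one uniformly random import on day 1. Every $\nu$-hop $\varepsilon$-DP protocol with $\varepsilon\le\varepsilon_0/(d+1)^{2\nu}$ and false-alarm rate $q\le q_0$ has*
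$$\mathbb E\,\mathrm{Inf}_T\ \ge\ \frac{1}{4R_0}\,R_0^{\,T/(4\Delta)} .$$
*If $h=1$, one can take $\varepsilon_0=\mu-1-\log\mu\ \ge\ \log(d-1)-2\log R_0-1$.*

*Proof sketch:* Condition on a chain of infections passing through a given user. Two independent outbreaks with this property overlap in a branching process with mean offspring $\mu<1$. This bounds the second moment of the transcript's likelihood ratio against the blank input. The user is then alerted with probability $O(\sqrt q)$, which is too rare to stop the growth. The full proof is in Appendix A.5. $\square$

There are $d$-regular graphs of girth $\Omega(\log n)$ (Erdős and Sachs, 1963). On them the expected outbreak has size $n^{\Omega(1)}$. For example, take $d=101$, $p_1=0.02$, $h=1$ and $\rho=0.6$, so that $R_0=2$ and $R_{\rm all}=0.808$. At small false-alarm rates, every local protocol fails for $\varepsilon\le2.25$, while Algorithm 1 succeeds for every $\varepsilon>0$. These are lifetime budgets, so there is no conflict with simulations that count privacy per message.

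The leading term $\log d$ in Theorem 3 is exact.

**Theorem 4.** *Fix $R_0>1$ and $\rho$ with $R_0(1-\rho)<1$. Let $g=h=s=1$ and $p_1=R_0/(d-1)$. For large $d$ there is $\varepsilon=\log d+O(\sqrt{\log d})$ with the following property. For every $q$, a local $\varepsilon$-DP protocol with false-alarm rate $q$ keeps the expected outbreak from a single import bounded, uniformly over static networks of maximum degree $d$.*

The proof is in Appendix A.6. In this model, the critical privacy level of local protocols is therefore $(1+o(1))\log d$, and that of pooled protocols is zero.

## 6 Discussion and conclusion

On static networks of bounded degree, differential privacy does not change which epidemics can be contained by testing. Its price is a delay of order $\log(1/q)/\varepsilon$ cases per outbreak. Whether a strict budget is feasible depends on where the noise is added.

Theorem 1 establishes feasibility, and it does not give a deployable protocol. The constant $C_\varepsilon$ from our proof of (b) is doubly exponential in $1/\varepsilon$. The model assumes public contacts, independent test failures, no false-positive tests and no reinfection. The guarantee covers what the protocol releases, and not what an attacker learns by watching a person isolate.

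Two questions remain open. One is the least possible number of tests per case as $\varepsilon\to0$. The other is how much trust is needed. Algorithm 1 lies outside Theorem 3 in two ways, since its radius grows as $\varepsilon\to0$ and its counters share the secret sampling bits. We do not know whether either feature suffices alone.

## A Appendix

### A.1 Notation

- A point $(v,t)$ is *active* if $v$ begins day $t$ in $E$ or $I$. It is *alerted* if $v\in A_t$.
- $U_T$ is the number of active points through day $T$ that are not alerted.
- $\mathcal F_t$ is the history before day $t$.
- $D=2d+3$. The graph $H_t$ has maximum degree at most $D-1$, so a ball of radius $j$ has at most $D^j$ points.
- $\Lambda=\lceil48\log_2D\rceil$, $\ \sigma=ghs\pi/(4D^2)$, $\ M=\lceil2\Lambda/\sigma\rceil$, $\ K=12DM$ and $a=gh(1-p_1)^d$. Note that $M=O(1/\varepsilon)$.
- $r$ is the least positive multiple of 4 with $\eta:=(1-a^{4K})^{r/4}\le1/(2Kr)$. The counter threshold is $k=3\Lambda r$.
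- $\ell_0$ is the least integer with $\ell_0\ge12r$ and
$$\theta:=\sum_{\ell\ge\ell_0}2D^2M\ell\,2^{-\ell/(12r)}\le\frac{h}{2\chi d\Delta},\qquad\text{where }\Delta=\frac1g+\frac1h .$$
- $\ell_1=\ell_0+\lceil\log(1/q)\rceil$.

### A.2 Background

We use two standard facts. By Ville's inequality, a nonnegative supermartingale that starts at 1 ever reaches $2^u$ with probability at most $2^{-u}$. Also, at most $D^{2j}$ connected sets of size $j$ contain a given point, because each is the range of a walk around a spanning tree.

The epidemic can be built from *calendar coins*, indexed by user and day. It can equally be built from *age coins*, indexed by user and time spent in the current state. On a static network with age coins, call $u\to w$ *open* if $u$, when never tested, has a successful transmission coin for $w$ before removal. Call it *strongly open* if this still holds when $u$ is tested daily.

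Under daily testing of everyone, a single import infects exactly the users reachable by strongly open edges. Under any protocol it infects at least those users. This is why Assumption 1(ii) is necessary on static networks.

**Lemma 2.** *Under Assumption 1, every protocol satisfies*
$$\mathbb E\,\mathrm{Inf}_T\le\chi\big(\mathbb E\,\mathrm{Imp}_T+(d/h)\,\mathbb EU_T\big).$$

*Proof:* In case (i), let $Y$ count the infectious points through day $T$, and let $X$ count those that are not removed by a test. Conditioning on the past at each point gives

$$\mathbb EX\le(1-\rho)\mathbb EY+\mathbb EU_T,\qquad \mathbb EY\le\mathbb E\,\mathrm{Inf}_T+(1-h)\mathbb EX,\qquad \mathbb E\,\mathrm{Inf}_T\le\mathbb E\,\mathrm{Imp}_T+dp_1\mathbb EX .$$

Eliminate $X$ and $Y$, and use $1-(1-\rho)(1-h)\ge h$. The result is $\mathbb E\,\mathrm{Inf}_T\le\mathbb E\,\mathrm{Imp}_T+R_{\rm all}\mathbb E\,\mathrm{Inf}_T+(d/h)\mathbb EU_T$, which is the claim.

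In case (ii), call an infected user a *head* if they are an import, or if their infector had an unalerted infectious day on or before the day of transmission. There are at most $\mathrm{Imp}_T+dU_T$ heads through day $T$. Every other case is reached from a head by strongly open edges, through users infected after that head. When a head is infected, the age coins of the head and of all susceptible users are still unused. So each head accounts for at most $\chi$ cases in conditional expectation. $\square$

### A.3 Containment proof

This section proves Theorem 1(c), using calendar coins.

The active points form a forest. The parent of $(v,t+1)$ is $(v,t)$ if that point is active. Otherwise it is $(u,t)$, where $u$ infected $v$, with ties broken by a fixed rule. The first active point of an import is a root. Forest edges are edges of the graphs $H_t$, and a point has at most $d+1$ children. Every point counts as its own descendant and ancestor.

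For an active point $y$ and an integer $N\ge2$, let $\tau_N(y)$ be the first day by which $y$ has at least $N$ descendants, or $\infty$ if there is no such day. Let $\mathcal T_N(y)$ be the tree of descendants through that day. Then $|\mathcal T_N(y)|\le(d+2)N\le DN$.

The *anchors* of $\mathcal T_N(y)$ are $y$ itself and the points whose depth is a multiple of $r$ and which have a descendant in $\mathcal T_N(y)$ exactly $r$ days later. Suppose there are $J$ anchors. For a point at depth $j$, its ancestors at depths $0,r,\dots,ir$ are anchors, where $i=\max(0,\lfloor j/r\rfloor-1)$. This has three consequences.

- **(S1)** Every point descends from an anchor fewer than $2r$ days earlier.
- **(S2)** Every point has depth less than $(J+1)r\le2Jr$.
- **(S3)** The paths from $y$ to the anchors form a connected set, the *skeleton*, with at most $Jr$ points.

Put $N=M\ell$. Call $y$ *$\ell$-good* if both of the following hold, and *$\ell$-bad* otherwise.

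- **(G1)** $\mathcal T_N(y)$ has at most $\ell/(3r)$ anchors.
- **(G2)** If $\tau_N(y)<\infty$, at least $2\Lambda\ell$ tokens are placed on $\mathcal T_N(y)$.

**Lemma 3 (skeleton lemma).** *Let $\ell\ge12r$. If $y$ is active, then $P(y\text{ is }\ell\text{-bad}\mid\mathcal F_{t(y)})\le2\cdot2^{-\ell/(12r)}$.*

*Proof:* Call an active point $(v,t)$ *prompt* in either of two cases. In the first, $v$ is in $I$ and its removal coin succeeds on day $t$. In the second, $v$ is in $E$, its progression coin succeeds on day $t$, and its removal coin succeeds on day $t+1$. In both cases $v$ leaves $I$ on the day of that removal coin, whatever the alerts.

A prompt point *closes* if all transmission coins of $v$ fail on that last day. It then has no descendant on day $t+2$. A prompt point *speaks* if the reporting and sampling coins of $v$ succeed on that last day. It then places a token on itself or on its child. Given $\mathcal F_t$, closing has probability at least $a$, and speaking has probability at least $a'=ghs\pi$. These events are independent across the active points of day $t$.

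*Step 1: thin points are rare.* The *block* of an active point $z$ consists of its descendants on days $t(z),\dots,t(z)+r-1$. Call $z$ *thin* if it has a descendant on day $t(z)+r$ and its block has fewer than $Kr$ points. We claim that for any $\mathcal F_t$-measurable set $Z$ of active points of day $t$,

$$P(\text{all points of }Z\text{ are thin}\mid\mathcal F_t)\le\eta^{|Z|}. \tag{2}$$

For $z\in Z$ and $0\le i<r/2$, call $(z,i)$ *narrow* if $z$ has between 1 and $4K$ descendants on day $t+2i$. For a narrow pair, put
$$F_{z,i}=\frac{\mathbf 1\{\text{not all of these descendants close}\}}{1-a^{4K}},$$
and put $F_{z,i}=1$ otherwise. Different points $z$ have disjoint descendants, so $\mathbb E[\prod_zF_{z,i}\mid\mathcal F_{t+2i}]\le1$. Hence $\mathbb E[\prod_{z,i}F_{z,i}\mid\mathcal F_t]\le1$.

A thin point has more than $4K$ descendants on fewer than $r/4$ of these $r/2$ days. So it has at least $r/4$ narrow pairs, and it survives each of them. If all of $Z$ is thin, the product is therefore at least $\eta^{-|Z|}$. Markov's inequality gives (2).

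*Step 2: condition (G1).* Let $V_j$ be the number of descendants of $y$ at depth $jr$, and let $V_j'$ be the number of thin ones. Summing (2) over subsets gives $\mathbb E[2^{V_j'}\mid\mathcal F_{t(y)+jr}]\le(1+\eta)^{V_j}\le2^{2\eta V_j}$. By Ville's inequality, except with probability $2^{-\ell/(12r)}$,

$$\sum_{j\le i}V_j'\le\frac{\ell}{12r}+2\eta\sum_{j\le i}V_j\qquad\text{for all }i .$$

Let $ir$ be the largest depth of an anchor. All descendants up to that depth lie in $\mathcal T_N(y)$, so the number of thin anchors is at most $\ell/(12r)+2\eta DM\ell\le\ell/(6r)$.

Every other anchor, apart from $y$, has a block of at least $Kr$ points inside $\mathcal T_N(y)$. These blocks are disjoint, so there are at most $DM\ell/(Kr)=\ell/(12r)$ such anchors. Finally, $y$ contributes $1\le\ell/(12r)$. The total is at most $\ell/(3r)$.

*Step 3: condition (G2).* Let $B_i$ count the descendants of $y$ at depths $0,2,\dots,2i$, and let $B_i'$ count those that speak. Distinct speaking points at even depths place distinct tokens. Since $1-a'/2\le2^{-a'/2}$, the sequence $2^{a'B_i/2-B_i'}$ is a supermartingale. So, except with probability $2^{-\sigma N}$, we have $B_i'\ge a'B_i/2-\sigma N$ for all $i$.

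Suppose $\tau_N(y)<\infty$, and let $2i$ be the largest even number below $\tau_N(y)-t(y)$. Every point of $\mathcal T_N(y)$ is at most two generations below a point counted by $B_i$, so $B_i\ge N/D^2$. Therefore $B_i'\ge2\sigma N-\sigma N\ge2\Lambda\ell$, and all these tokens lie on $\mathcal T_N(y)$. Since $\sigma N\ge\ell/(12r)$, the lemma follows. $\square$

**Lemma 4.** *Let $x$ be active and $N=M\ell$. Suppose some ancestor $y$ of $x$ has $\tau_N(y)<t(x)$, and take the nearest such $y$. Let $y'$ be its child towards $x$. Then $x\in\mathcal T_N(y')$. If $y$ and $y'$ are both $\ell$-good, then $x$ has an $\ell$-witness.*

*Proof:* By the choice of $y$ we have $\tau_N(y')\ge t(x)$, which gives the first claim.

Let $\Gamma$ be the skeleton of $\mathcal T_N(y)$ together with the path from $y'$ to $x$. It is connected in $H_{t(x)}$. By (S3) for $y$, (S2) for $y'$, and (G1) for both, $|\Gamma|\le\ell/3+2\ell/3=\ell$.

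Write $\tau=\tau_N(y)$. For an anchor $(v,t)$ of $\mathcal T_N(y)$, consider the counter at $(v,\min(t+2r,\tau))$. It sees every point of $\mathcal T_N(y)$ that descends from this anchor within $2r$ days. After any counter has run, it sees fewer than $k$ live tokens. By (S1), at most $k\ell/(3r)=\Lambda\ell$ tokens on $\mathcal T_N(y)$ are live at the end of day $\tau$.

By (G2), at least $\Lambda\ell$ tokens on this tree have then been spent. Each was spent before day $t(x)$ by a counter within distance $4r$ of it, and hence within distance $6r$ of $\Gamma$. A counter releases a weight at least equal to the number of tokens it spends. So $\Gamma$ is an $\ell$-witness. $\square$

*Proof of Theorem 1(c).* An unalerted active point $x$ lacks an $\ell$-witness for some $\ell\in[\ell_0,\ell_1]$. By Lemma 4 there are two possibilities.

First, no ancestor $y$ has $\tau_{M\ell}(y)<t(x)$. Then $x$ lies in $\mathcal T_{M\ell_1}$ of its root. This accounts for at most $DM\ell_1$ points per import.

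Second, $x$ has an $\ell$-bad ancestor $z$, and $x$ lies in $\mathcal T_{M\ell}$ of $z$ or of a child of $z$. This accounts for at most $(d+2)DM\ell\le D^2M\ell$ points per $\ell$-bad point.

The expected number of active points through day $T$ is at most $\Delta\,\mathbb E\,\mathrm{Inf}_T$. Summing Lemma 3 over these points and over $\ell$ gives

$$\mathbb EU_T\le DM\ell_1\,\mathbb E\,\mathrm{Imp}_T+\theta\Delta\,\mathbb E\,\mathrm{Inf}_T .$$

Insert this in Lemma 2. Since $\chi(d/h)\theta\Delta\le1/2$ and $\mathrm{Inf}_T\le n$ is finite,

$$\mathbb E\,\mathrm{Inf}_T\le2\chi\big(1+dDM\ell_1/h\big)\,\mathbb E\,\mathrm{Imp}_T .$$

Here $M=O(1/\varepsilon)$ and $\ell_1\le\ell_0+1+\log(1/q)$, and $\ell_0$ does not depend on $q$. $\square$

### A.4 Test budget proof

This section proves Theorem 1(b). We work in $H_T$, write $\Gamma^+$ for the points within distance $6r$ of $\Gamma$, and extend functions of points to sets by summation. Every $\ell$-witness used through day $T$ satisfies $W(\Gamma^+)\ge\Lambda\ell$.

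Let $\mathrm{sp}(y)$ be the number of tokens spent by counter $y$, and put $\xi^*(y)=\xi_y\mathbf 1\{\xi_y\ge k/2\}$. If $W(y)>0$ and $\xi_y<k/2$, then $n_y>\xi_y$. Hence, for every input,

$$W(y)\le2\,\mathrm{sp}(y)+\xi^*(y). \tag{3}$$

*Step 1: noise alone is rarely dense.* Call a connected set $\Gamma$ *noisy* if $\xi^*(\Gamma^+)\ge\Lambda(|\Gamma|+\ell_1)/6$. This property does not depend on the reports. We have
$$\mathbb E\,2^{\xi^*(y)/2}\le1+2\cdot2^{-k/4}\le1+2D^{-36r}.$$
Since $|\Gamma^+|\le D^{6r}|\Gamma|$, independence gives $\mathbb E\,2^{\xi^*(\Gamma^+)/2}\le2^{|\Gamma|}$. Now use Markov's inequality and $2^{\Lambda/12}\ge D^4$. For every point $x$,

$$P(x\text{ lies in a noisy set})\le\sum_{j\ge1}D^{2j}\,2^j\,D^{-4(j+\ell_1)}\le D^{-4\ell_1}\le qD^{-2\ell_0}. \tag{4}$$

Without reports, (3) shows that every $\ell_1$-witness is noisy. So the false-alarm rate is at most $q$.

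*Step 2: covering the alerts.* We construct connected sets $\Gamma_i$ and pairwise disjoint sets $S_i\subseteq\Gamma_i^+$ such that

$$W(S_i)\ge\Lambda(|\Gamma_i|+\ell_1)/3. \tag{5}$$

Start with no sets, and let $\Gamma$ denote the union of the current $\Gamma_i$. Suppose some alerted point $x$ has distance $j>2\ell_0$ from $\Gamma$, where $j$ may be infinite. Put $\ell=\min(\ell_1,j-12r)\ge\ell_0$, and take an $\ell$-witness $\Gamma_x$. Its distance from $\Gamma$ exceeds $12r$, so $\Gamma_x^+$ is disjoint from $\Gamma^+$.

If $\ell=\ell_1$, add $(\Gamma_x,\Gamma_x^+)$ as a new pair. It satisfies (5).

Otherwise $j=\ell+12r\le2\ell$. Attach $\Gamma_x$ to the nearest $\Gamma_i$ by a shortest path from $x$, and add $\Gamma_x^+$ to $S_i$. This adds at most $3\ell$ points and weight at least $\Lambda\ell$, so (5) is preserved.

Each step puts a new alerted point into $\Gamma$, so the construction stops. At that time $\mathrm{Tests}_T\le D^{2\ell_0}|\Gamma|$.

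*Step 3: charging the cover.* If $\Gamma_i$ is not noisy, (3) and (5) give $\mathrm{sp}(S_i)\ge\Lambda|\Gamma_i|/12\ge|\Gamma_i|$. The sets $S_i$ are disjoint, and each token is spent at most once. Therefore
$$|\Gamma|\le\mathrm{Rep}_T+\#\{x: x\text{ lies in a noisy set}\}.$$
Taking expectations and using (4) gives $\mathbb E\,\mathrm{Tests}_T\le D^{2\ell_0}\,\mathbb E\,\mathrm{Rep}_T+qnT$. $\square$

### A.5 Lower bound for local and $\nu$-hop protocols

This section proves Theorem 3, using age coins.

*Step 1: the spine.* Put $j=\lfloor T/(2\Delta)\rfloor$. Choose a uniformly random non-backtracking path $v_0,\dots,v_j$, where $v_0$ is the import, and condition on its edges being open. For $i<j$, the *critical days* of $v_i$ are its infectious days up to and including the first with a successful transmission coin for $v_{i+1}$. In the *forced run*, with law $P^*$, all tests of spine users on their critical days fail.

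Through day $T$ the infection stays within distance $T$ of $v_0$, where the graph is a tree. In the forced run it therefore moves along the spine with delays that do not depend on the alerts. The delays are independent of the path and have mean at most $\Delta$. By Markov's inequality, the event $\mathcal E$ that $v_j$ is infected by day $T$ has $P^*(\mathcal E)\ge1/2$.

Let $Y$ count the alerts to spine users on their critical days through day $T$ in the forced run. The real run agrees with the forced run if these $Y$ tests fail anyway, and their coins are independent of the forced run. At least $b^j$ paths of length $j$ leave $v_0$. Their endpoints are distinct, and each path is open with probability $\bar p^{\,j}$. Hence

$$\mathbb E\,\mathrm{Inf}_T\ge R_0^{\,j}\;\mathbb E^*\big[\mathbf 1_{\mathcal E}(1-\rho)^Y\big]. \tag{6}$$

For $2\le t\le T$, let $X_t$ be the last spine user infected before day $t$. Steps 2 and 3 give a constant $B$, depending only on the model parameters, such that

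$$P^*(X_t\in A_t)\le\sqrt{Bq}. \tag{7}$$

Granting (7), we have $\mathbb E^*Y\le T\sqrt{Bq}$. So with probability at least $1/4$, both $\mathcal E$ and $Y\le4T\sqrt{Bq}$ hold. Choose $q_0$ with $(1-\rho)^{4\sqrt{Bq_0}}\ge R_0^{-1/(4\Delta)}$. Then (6) gives the theorem.

*Step 2: a second moment with feedback.* Fix $t$, and consider transcripts up to and including $A_t$. Let $Q$ be their law on blank records, and put $L(o,\omega)=P(\omega\mid o)/Q(\omega)$. By (1), all inputs give the same support. We need two properties of $L$.

First, let $o(\omega)$ be any input whose entries on each day depend only on the transcript so far. Then $P(\omega\mid o(\omega))$ is the law of the transcript when the protocol interacts with this input. Thus

$$\mathbb E_Q\,L(o(\omega),\omega)=1. \tag{8}$$

Second, senders use independent randomness. So $P(\omega\mid o)$ is a product of factors, each depending on $\omega$ and on the records in at most one ball of radius $\nu$. If the non-blank users of $o$ and of $o'$ are more than $2\nu$ apart, no such ball meets both sets. The combined input then satisfies

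$$L(o\cup o',\omega)=L(o,\omega)\,L(o',\omega). \tag{9}$$

Condition on the index $i$ with $X_t=v_i$ and on $v_i,\dots,v_j$, and write $x=v_i$. Let $\zeta$ consist of the whole spine and all disease coins of the forced run. Given $\zeta$, the records form an input $o^\zeta(\omega)$ as in (8). Put $L_\zeta=L(o^\zeta(\omega),\omega)$.

Let $\mathcal C$ be the set of users reachable from $v_0$ by open paths of length at most $T$ that avoid $v_{i+1}$, if that user exists. It is a subtree that contains $x$ and lies within distance $2T$ of $x$. It depends on $\zeta$ alone, and all records outside it are blank before day $t$.

Take an independent copy $\zeta'$ under the same conditioning, with set $\mathcal C'$. In a tree, the point of $\mathcal C$ nearest to a user of $\mathcal C'$ lies on that user's path to $x$, and hence in $\mathcal C\cap\mathcal C'$. By the girth assumption, at most $(d+1)^{2\nu}|\mathcal C\cap\mathcal C'|$ users of $\mathcal C'$ are therefore within distance $2\nu$ of $\mathcal C$. Let $o''$ be $o^{\zeta'}$ with their records made blank. With $z=e^{\varepsilon_0}$, equations (1) and (9) give

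$$L_\zeta L_{\zeta'}\le z^{|\mathcal C\cap\mathcal C'|}\,L\big(o^\zeta(\omega)\cup o''(\omega),\,\omega\big).$$

For fixed $\zeta,\zeta'$, the last factor has $Q$-mean 1 by (8). By Cauchy–Schwarz, the conditional probability that $x\in A_t$ is

$$\mathbb E_Q\big[\mathbf 1\{x\in A_t\}\,\mathbb E_\zeta L_\zeta\big]\le\sqrt{q\;\mathbb E_{\zeta,\zeta'}\mathbb E_Q[L_\zeta L_{\zeta'}]}\le\sqrt{q\;\mathbb E\,z^{|\mathcal C\cap\mathcal C'|}} .$$

It remains to bound $\mathbb E\,z^{|\mathcal C\cap\mathcal C'|}$ by a constant.

*Step 3: the overlap.* Root the ball of radius $2T$ at $x$. After its first step, the path $v_i,v_{i-1},\dots,v_0$ moves to uniformly random children. Prolong it at random to a *ray* that reaches the boundary.

We dominate $\mathcal C$ by the following random subtree. All edges at $x$ are open. Users off the ray have independent, unconditioned sets of open edges, in which each edge is open with probability $\bar p$. Users on the ray have all child edges open. If $h=1$, the transmissions of one user are independent. In that case we open only the ray edge for certain, and each other child edge independently with probability $\bar p$. We dominate $\mathcal C'$ in the same way.

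Let $w\ne x$ belong to both subtrees and lie on exactly $e\in\{0,1,2\}$ of the two rays. We seek a bound $m_e$ on the expectation of $z$ raised to the size of the overlap at and below $w$. Let $O$ be the number of child edges of an off-ray user that are open in both copies, so that $\mathbb EO=b\bar p^2=\mu<1$.

For general $h$, choose $m_0>1$ so close to 1 that $\mathbb E\,m_0^O<m_0$ and $m_0^b\,\bar p<1$. Then choose $z>1$ so close to 1 that $z\,\mathbb E\,m_0^O\le m_0$ and $\kappa:=zm_0^b<1/\bar p$. This choice defines $\varepsilon_0$.

For $h=1$, take $m_0=\kappa=1/\mu$ and $z=e^{\mu-1}/\mu$. Then
$$z\,\mathbb E\,m_0^O=z\big(1+\bar p^2(m_0-1)\big)^b\le ze^{1-\mu}=m_0,\qquad \kappa\bar p=1/R_0<1 .$$

In both cases, $w$ and its children off the rays together contribute a factor of at most $\kappa$. If $e=1$, the ray child is in the overlap with probability $\bar p$. If $e=2$, the rays stay together with probability $1/b$, and otherwise each of their two children contributes at most $m_1$. By induction from the boundary, it suffices that

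$$\kappa(1+\bar p\,m_1)\le m_1,\qquad \kappa(m_2/b+m_1^2)\le m_2 .$$

Since $R_0>1$, we have $\kappa/b<\kappa\bar p<1$. So we can take $m_1=\kappa/(1-\kappa\bar p)$ and $m_2=\kappa m_1^2/(1-\kappa/b)$. Each $m_e$ is at least $z$, as the boundary requires.

Given the first steps of the two rays, the $d$ branches at $x$ are independent. Thus (7) holds with $B=z\max(m_0,m_1,m_2)^d$. $\square$

### A.6 Matching local protocol

This section proves Theorem 4. Fix $c\in(0,1/2)$ with $R_0(1-\rho)(1+c)<1$, and put

$$\gamma=(\log d)^{-1/2},\qquad \beta=(4d)^{-1/(1-\gamma)},\qquad \alpha=c(1-\rho)^{1/\gamma},\qquad m=\lceil\log_2(1/q)\rceil .$$

The protocol uses randomized response. Independently on each day, a user posts a flag with probability $1-\alpha$ if they report that day, and with probability $\beta$ otherwise. User $v$ is alerted on day $t$ if there is a walk $v,u_1,\dots,u_m$ for which at least $(1-\gamma)m$ of the points $(u_i,t-2i)$ carry a flag.

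*Privacy.* Compared with a blank record, a report multiplies the probability of a transcript by a factor in $[\alpha,1/\beta]$. The protocol is therefore $\varepsilon$-DP with $\varepsilon=\log(1/(\alpha\beta))=\log d+O(\sqrt{\log d})$.

*False alarms.* A union bound over walks and over sets of flagged points gives a rate of at most $d^m2^m\beta^{(1-\gamma)m}=2^{-m}\le q$.

*Containment.* Every infected user is infectious for one day and reports on that day. Successive cases in a chain are two days apart. Draw in advance each user's test coin, transmission coins, and the coin that suppresses their flag with probability $\alpha$.

Fix a self-avoiding path $v_0,\dots,v_j$ from the import, and let $Z$ count the suppressed flags among $v_0,\dots,v_{j-1}$. If infection follows this path, then $v_i$ is alerted on its infectious day, unless $i<m$ or more than $\gamma m$ of its $m$ predecessors are suppressed. By double counting, there are at most $m+Z/\gamma$ such exceptions. Every alerted user before $v_j$ must go undetected. So the path transmits with probability at most

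$$p_1^{\,j}\;\mathbb E(1-\rho)^{\,j-m-Z/\gamma}\le(1-\rho)^{-m}\big(p_1(1-\rho)(1+c)\big)^j .$$

There are at most $d^j$ such paths, and $dp_1(1-\rho)(1+c)<1$ for large $d$. Summing over $j$ bounds the expected outbreak independently of $n$ and $T$. $\square$
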